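# The Price of Fast Power Mean Estimation in Stochastic Continuous Monte Carlo Tree Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Monte Carlo Tree Search (MCTS) with power mean backups converges at rate $n^{-1/2}$ when there are finitely many actions. For continuous actions, Dam (2025) gives a polynomial rate at every node, with an exponent that shrinks geometrically in the depth $D$. We determine how far such node-wise guarantees can be improved. For $d$-dimensional action spaces, the exponent $1/(2+d)$ is attainable at every depth, but asking for more on a single problem has an exponential cost. We construct one MDP, with two states per level and at least half of the actions optimal in each state, such that any fixed-power planner with exponent $1/2$ at its nodes has worst-case exponent at most $1/(2+2^{D-1}d)$. The selection rule is arbitrary. We find the exact trade-off for every target exponent $\zeta$ and for powers growing like $n^\kappa$, when estimates may be clipped and the last decision level may use a maximum. The collapse occurs precisely when $\kappa<\zeta$. Without clipping, no nondecreasing schedule of powers prevents it.

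## 1 Introduction

The analysis of MCTS usually proceeds by induction. Each node is shown to converge at some rate in its own visit count, and its parent treats it as an arm of a non-stationary bandit. With finitely many actions, this induction preserves the exponent $1/2$ (Shah et al., 2022; Dam et al., 2024).

Stochastic-Power-HOOT (Dam, 2025) carries the induction to stochastic MDPs with continuous actions. Its rate is $n^{-\zeta}$ for some $\zeta\in(0,1/2)$, and conditions 3–5 of its Table 1 at least halve the exponent at each level. One would hope to improve this in two ways: make the worst-case exponent independent of the depth, and recover the exponent $1/2$ when a coarse grid already contains optimal actions.

We show that either improvement is possible with a fixed power, but that they exclude each other. A visit-weighted mean is accurate only if suboptimal children are rarely visited. An accurate node therefore passes only a small budget to such a child, and this restriction compounds with depth.

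Our contributions are:

- *A lower bound for every selection rule.* An exponent $\zeta>1/(2+d)$ on one explicit MDP, with arbitrary constants, forces a worst-case exponent that is exponentially small in $D$ for all powers of order $n^\kappa$ with $\kappa<\zeta$ (Theorem 1).
- *A limit on tuning the power.* For the unmodified backup, the fixed-power bound holds under every nondecreasing schedule of powers, including the maximum (Theorem 2).
- *A matching planner.* One planner attains the bound of Theorem 1 for all $d$ simultaneously (Theorem 3).

For one-dimensional Lipschitz problems at depth 10, for example, the worst-case exponent falls from $1/3$ to $1/514$.

## 2 Related Works

Power mean backups were introduced by Dam et al. (2020). They were analysed for finite stochastic problems by Dam et al. (2024), and on search graphs by Tran et al. (2026). POLY-HOOT (Mao et al., 2020) and Stochastic-Power-HOOT combine the induction of Shah et al. (2022) with HOO (Bubeck et al., 2011). These works give upper bounds on the error. The exponent $1/(2+d)$ is classical for continuum-armed bandits (Kleinberg, 2004; Bubeck et al., 2011). Horizon-independent exponents are also known for optimistic reinforcement learning in metric spaces (Sinclair et al., 2019).

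Two lines of work are closest to our lower bound. Coquelin and Munos (2007) and Orseau and Munos (2024) use a chain, along which visit counts shrink by repeated square roots, to prove doubly exponential delays for particular bonuses. We borrow their chain. Their delays are transient, whereas our bound concerns the convergence exponent and all selection rules. Locatelli and Carpentier (2018) and Hadiji (2019) show that low regret on smooth bandits prevents finding narrow peaks, and Hadiji determines the exact frontier. We borrow their hidden peak, and one step of our recursion with $\kappa=0$ reproduces Hadiji's exponent. The compounding of this cost, its dependence on the power, and its derivation from one fixed MDP are, to our knowledge, new.

Bounds that start from superefficiency at one point are in the spirit of Brown and Low (1996). Ma et al. (2026) study a related trade-off between regret and inference in one-step bandits. Our planner uses a bonus of the form found in AlphaGo (Silver et al., 2016), with unequal weights across arms as in Lattimore (2015).

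## 3 Setup and Notations

Fix a depth $D\ge2$ and a discount $\gamma\in(0,1]$. As in Algorithm 1 of Dam (2025), a node is a state together with a depth. Its *height* $h$ is the number of remaining decisions, so the root has height $D$. There are at most $S$ nodes at each height.

The action space is $[0,1)$. An action returns a random reward in $[1,2]$, with mean $r(s,a)$, and a random node one level lower. We set $V=0$ at height $0$, and
$$Q(s,a)=r(s,a)+\gamma\sum_{s'}P(s'\mid s,a)V(s'),\qquad V(s)=\sup_aQ(s,a).$$
At positive heights, all values lie in $[1,H]$ with $H=2D$.

For $d>0$ and $\nu\ge1$, the class $\mathcal M(d,\nu,S)$ consists of the MDPs in which, for every node $s$ and every dyadic interval $I$,
$$|Q(s,a)-Q(s,a')|\le\nu|I|^{1/d}\qquad\text{for all }a,a'\in I. \tag{1}$$
These MDPs satisfy Assumptions 1 and 2 of Dam (2025) with $\rho=2^{-1/d}$. Interleaving binary digits turns a Lipschitz problem on $[0,1]^m$ into one with $d=m$.

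## 4 Background Material

**Planners.** A planner runs an unending sequence of simulations from the root to height $0$. It may choose actions using all past observations and private randomness. After each simulation it updates the estimates along the path, from the bottom up. We write $\widehat V_n(s)$ for the estimate at $s$ after its $n$-th visit.

**The backup.** Let $a_t,r_t,s_t$ be the action, reward and successor at the $t$-th visit to $s$. At the $n$-th update, put $Y_t=r_t+\gamma\widehat V(s_t)$ for $t\le n$, using the current estimate of each successor. Let $\widehat Q_n(s,a)$ be the mean of $Y_t$ over the $T_a$ visits that chose $a$. This is the estimator in Lemma 1 of Dam (2025); Remark 1 treats the running-average version. The power mean is
$$W_{p,n}(s)=\Big(\sum_a\frac{T_a}{n}\,\widehat Q_n(s,a)^p\Big)^{1/p},$$
read as a maximum when $p=\infty$.

**Definition 1.** A planner is *plain* if $\widehat V_n(s)=W_{p_n,n}(s)$ at every node, for a deterministic sequence $p_n\in[1,\infty]$. It is a *$\kappa$-planner* if:

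1. at heights at least $2$, $0\le\widehat V_n(s)\le W_{p_n,n}(s)$, where $1\le p_n<\infty$ and $p_n=O(n^{\kappa'})$ for every $\kappa'>\kappa$;
2. at height $1$, $\widehat V_n(s)$ lies between $0$ and the largest reward seen at $s$.

Every plain planner with a fixed finite power is a $0$-planner.

**Definition 2.** A planner has *local exponent* $\zeta$ on an MDP if, with probability at least $0.9$,
$$|\widehat V_n(s)-V(s)|=O(n^{-\zeta'})\quad\text{for every node }s\text{ and every }\zeta'<\zeta.$$
Here $n$ ranges over the visits that occur. The constants may depend on the MDP and on the run.

Theorem 3 of Dam (2025) has the form $\mathbb P(|\widehat V_n(s)-V(s)|>\varepsilon)\le cn^{-\alpha}\varepsilon^{-\beta}$ for $\varepsilon>n^{-\alpha/\beta}$. By Borel–Cantelli, such a bound at every node, with $\alpha>1$, gives local exponent $(\alpha-1)/\beta$.

## 5 The Example and the Planner

### 5.1 The MDP $M^\circ$

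The nodes are $x_D,\dots,x_1$ and $z_{D-1},\dots,z_0$, indexed by height. The root is $x_D$. For $j\ge1$, define a *gate*, its opening probability and its *toll* by
$$G_j=[1-2^{-j},\,1-2^{-j-1}),\qquad q_j=2^{-(2j)!},\qquad\tau_j=2^{-(2j+1)!}.$$

- At $z_h$ with $h\ge1$, every action pays $3/2$ and leads to $z_{h-1}$.
- At $x_h$ with $h\ge2$, an action in $G_j$ opens its gate with probability $q_j$. It then pays $3/2-\tau_j$ and leads to $x_{h-1}$. In all other cases, including every action in $[0,1/2)$, the reward is $3/2$ and the successor is $z_{h-1}$.
- At $x_1$, every action pays $1$ or $2$ with equal probability and leads to $z_0$.

All nodes of height $h$ have value $v_h=\frac32(1+\gamma+\dots+\gamma^{h-1})$. Every action in $[0,1/2)$ is optimal everywhere.

The scales satisfy
$$q_j=\tau_j^{1/(2j+1)},\qquad q_{j+1}=\tau_j^{2j+2}. \tag{2}$$
Thus, with a budget polynomial in $1/\tau_j$, gate $j$ is easy to open while all cheaper gates stay shut. This lets one MDP constrain the planner at infinitely many scales.

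### 5.2 The matching planner

The inputs are $\zeta\in(0,1/2]$, $\kappa\in[0,\zeta]$, $\delta\in(0,0.1]$ and $S$. List the dyadic rationals by increasing denominator as $\bar a_1,\bar a_2,\ldots=0,\frac12,\frac14,\frac34,\dots$.

**Lower estimates.** At a node $s$, let $T_k$, $\widehat r_k$ and $\widehat P_k(s')$ be the count, mean reward and transition frequencies of $\bar a_k$. For $T_k\ge1$ put
$$w_k=\sqrt{\log(8DSkT_k/\delta)/T_k}.$$
Let $\underline r_k$ be the largest of $0$ and all values of $\widehat r_k-2w_k$ so far. Define $\underline P_k(s')$ in the same way. Starting from $L=0$ at height $0$, compute
$$L_k(s)=\underline r_k+\gamma\sum_{s'}\underline P_k(s')L(s'),\qquad L(s)=\max_kL_k(s).$$
All these lower estimates are nondecreasing in time.

**Selection.** Let $N(s')$ be the number of visits to $s'$ so far. At the $t$-th visit to $s$, choose $k_t$ to maximize
$$L_k(s)+B_t\,u(k),\qquad u(k)=\frac1{k(1+T_k)}+\sum_{s'}\frac{\underline P_k(s')}{1+N(s')}. \tag{3}$$
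An untried action scores $B_t/k$, so the maximum exists and $k_t\le t$.

**Exploration schedule.** Put $\theta=\zeta-\kappa$ at heights at least $2$, and $\theta=0$ at height $1$. Epoch $i\ge1$ consists of the visits $2^i\le t<2^{i+1}$. It ends with $i$ blocks of $m_i=\lfloor2^{i(1-\theta)}/(2i)\rfloor$ visits each, called *probes*. In block $l$ we set $B_t=2^l$. All other visits are *ordinary* and use $B_t=t^{1-\zeta}$.

**Backup.** Report $L(s)$ at height $1$. At greater heights, report $\min\{W_{p_n,n}(s),L(s)\}$ with $p_n=n^\kappa$.

The *plain variant* takes $\kappa=0$ and any fixed $p\in[1,\infty)$. At every height it uses $\theta=\zeta$ and reports $W_{p,n}(s)$.

## 6 Theoretical Analysis

For $0<\zeta\le1/2$ and $0\le\kappa\le\zeta$, define
$$c_1=\max\{2+d,\,1/\zeta\},\qquad c_{h+1}=\phi(c_h),\qquad\phi(c)=\min\Big\{\frac{c-1}{1-\zeta},\ \frac{c}{1-\zeta+\kappa}\Big\}. \tag{4}$$
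The number $1/\zeta$ is a fixed point of $\phi$. For $c\ge1/\zeta$ we have $\phi(c)-1/\zeta\ge(c-1/\zeta)/(1-\zeta+\kappa)$. Hence $c_h$ is nondecreasing in $h$, and
$$(c_1-1/\zeta)(1-\zeta+\kappa)^{1-D}\le c_D\le c_1(1-\zeta+\kappa)^{1-D}.$$
For $\kappa=0$, we get exactly $c_D=1/\zeta+(c_1-1/\zeta)(1-\zeta)^{1-D}$.

Put $q_0=1/2$ and $\nu_d=\max\{1,\sup_{l\ge0}q_l2^{l/d}\}$, which is finite.

### 6.1 Lower bounds

**Theorem 1 (Price of a fast local rate).** *Let $d>0$, $1/(2+d)<\zeta\le1/2$ and $0\le\kappa\le\zeta$. Suppose a $\kappa$-planner has local exponent $\zeta$ on $M^\circ$. Then for every $\xi>1/c_D$ there are infinitely many $n$ such that*
$$\sup_{M\in\mathcal M(d,\nu_d,2)}\mathbb P_M\big(|\widehat V_n(\mathrm{root})-V(\mathrm{root})|\ge n^{-\xi}\big)\ge\tfrac13.$$
*The same holds for any other estimate computed from the $n$ simulations, and for the loss $V(\mathrm{root})-Q(\mathrm{root},\widehat a_n)$ of any recommended action.*

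The planner may know $d$, $\nu_d$ and the description of $M^\circ$.

**Intuition.** If a node with $N$ visits pays a toll $\tau$ on $N'$ of them, its power mean drops by at least a constant times $(N'/N)\min\{\tau,1/p_N\}$. Accuracy $N^{-\zeta}$ therefore limits $N'$ to order $N^{1-\zeta}\max\{1/\tau,p_N\}$. Detecting a peak of height $\tau$ at $x_1$ takes order $\tau^{-2-d}$ visits. Inverting the limit $D-1$ times gives (4).

**Theorem 2 (Plain backups).** *Let $1/(2+d)<\zeta\le1/2$. Suppose a plain planner with any nondecreasing powers $p_n\in[1,\infty]$ has local exponent $\zeta$ on $M^\circ$. Then the conclusion of Theorem 1 holds with $\kappa=0$. If $p_n\ge n^\eta$ infinitely often for some $\eta>0$, it holds for every $\xi>0$.*

### 6.2 Matching upper bound

**Theorem 3 (Attainability).** *Run the planner of Section 5.2 on any $M\in\mathcal M(d,\nu,S)$. With probability at least $1-\delta$, for every node $s$ of height $h\ge1$ and every visit count $n$,*
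$$|\widehat V_n(s)-V(s)|\le C\log^C(2n/\delta)\,n^{-1/c_h}.$$
*The same bound holds for the loss of the action maximizing $L_k(s)$. The plain variant satisfies both bounds with $c_{h+1}$ in place of $c_h$. The constant $C$ depends only on $D,S,d,\nu,\zeta,\kappa$ and, for the plain variant, $p$.*

Neither the planner nor the event in Theorem 3 depends on $d$ or $\nu$. By Lemma 1 below, $M^\circ\in\mathcal M(d,\nu_d,2)$ for every $d>0$, and $c_h\to1/\zeta$ as $d\to0$. Both variants therefore have local exponent $\zeta$ on $M^\circ$. So the exponent $1/c_D$ in Theorem 1 is exact.

Taking $\zeta=1/(2+d)$ gives $c_h=2+d$ for all $h$. The plain backup thus attains the optimal one-step exponent at every depth. Requiring $\zeta=1/2$ on $M^\circ$ gives the following instead.

| Planners | Best worst-case exponent |
|---|---|
| Plain, any nondecreasing powers | between $1/(2+2^Dd)$ and $1/(2+2^{D-1}d)$ |
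| $\kappa=0$ | exactly $1/(2+2^{D-1}d)$ |
| $0<\kappa<1/2$ | exactly $1/c_D=\Theta\big((\frac12+\kappa)^D\big)$ |
| $\kappa=1/2$ | exactly $1/(2+d)$ |

## 7 Conclusion

With a different selection rule, the node-wise exponent of Dam (2025) can be raised to $1/(2+d)$ at every depth. Any further gain on the single MDP $M^\circ$ makes the worst-case exponent decay exponentially in the depth, unless the power grows like $n^\zeta$ and the backup is clipped.

The lower bounds are minimax and hold along a subsequence of budgets. They use accuracy at every node, and they assume that visits to the same state and depth share a node. For plain planners, our two bounds differ by one level of the recursion, and we have not closed this gap. The upper bound uses the dimension in (1), not the finer near-optimality dimension.

## A Outline

Section B constructs alternatives to $M^\circ$ and shows that they are hard to detect. Section C proves Theorems 1 and 2. Section D proves Theorem 3. We write $\mathbb P^\circ$ for probability under $M^\circ$.

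## B Supporting Lemmas

For an index $j$, put $g=\gamma q_j/2$ and $\Delta=\tau_jg^{-D}$. By (2), $\Delta=\tau_j^{1-o(1)}$ as $j\to\infty$. We take $j$ large enough that $\Delta\le1/4$.

Let $K$ be the power of two with $K\le\Delta^{-d}<2K$. For $1\le i\le K$, let $M_{j,i}$ equal $M^\circ$, except that at $x_1$ the actions in $[(i-1)/K,i/K)$ pay $2$ with probability $1/2+\Delta$.

**Lemma 1.** *The MDPs $M^\circ$ and $M_{j,i}$ belong to $\mathcal M(d,\nu_d,2)$. In $M_{j,i}$, the root has value at least $v_D+2\tau_j$, and every root action outside $G_1\cup\dots\cup G_j$ has loss at least $\tau_j$.*

*Proof.* In either MDP, let $\Delta_h=V(x_h)-v_h$. For $h\ge2$, the function $Q(x_h,\cdot)-v_h$ equals $0$ on $[0,1/2)$ and $q_l(\gamma\Delta_{h-1}-\tau_l)$ on $G_l$. By induction $0\le\Delta_h\le1/4$, so its absolute value on $G_l$ is at most $q_l/4$.

A dyadic interval either lies in $[0,1/2)$, lies in one gate, or equals $[1-2^{-l},1)$ for some $l\ge0$. The oscillation of $Q(x_h,\cdot)$ is zero in the first two cases and at most $q_l\le\nu_d2^{-l/d}$ in the third. At $x_1$, the oscillation is zero on dyadic intervals of length at most $1/K$, and at most $\Delta\le K^{-1/d}$ on the others. At $z_h$ it is zero. This proves (1).

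In $M_{j,i}$ we claim that $\Delta_h\ge\tau_jg^{h-1-D}$. This holds for $h=1$. If it holds for $h-1<D$, then $\gamma\Delta_{h-1}\ge2\tau_j$, so
$$\Delta_h\ge q_j(\gamma\Delta_{h-1}-\tau_j)\ge g\Delta_{h-1}.$$
Thus $\Delta_D\ge\tau_j/g\ge2\tau_j$. A root action outside the first $j$ gates has value at most $v_D+q_{j+1}\le v_D+\tau_j$. ∎

**Lemma 2.** *Let $F$ be one of the following events about the first $n$ simulations:*

*(a) $x_1$ is visited at most $m$ times, where $m\le10^{-3}\Delta^{-2-d}$;*

*(b) at most $m$ distinct actions are tried at $x_1$, where $m\le10^{-3}\Delta^{-d}$.*

*If $\mathbb P^\circ(F)\ge0.8$, then any root estimate based on these simulations has error at least $q_j\tau_j$ with probability at least $1/3$, under $M^\circ$ or under some $M_{j,i}$. The same holds for the loss of any recommended action.*

*Proof.* Record the planner's randomness and the run up to the end of simulation $n$. If $F$ is violated, stop the record before the offending reward is drawn. We first find an $i$ for which the laws of this record under $M^\circ$ and $M_{j,i}$ are within $0.1$ in total variation.

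In case (a), some interval $i$ receives at most $m/K$ recorded pulls at $x_1$, in expectation under $\mathbb P^\circ$. We have
$$\mathrm{kl}(\tfrac12,\tfrac12+\Delta)=-\tfrac12\log(1-4\Delta^2)\le4\Delta^2.$$
By the chain rule, the divergence between the two laws is at most $4\Delta^2m/K\le0.008$. Pinsker's inequality gives the claim.

In case (b), some interval $i$ receives a recorded pull at $x_1$ with $\mathbb P^\circ$-probability at most $m/K\le0.002$. The two runs can be coupled to agree until that pull, which gives the claim.

Let $A$ be the event that the estimate is at least $v_D+\tau_j$. For recommendations, let $A$ be the event that the action lies in $G_1\cup\dots\cup G_j$. Under $M^\circ$, the error or loss on $A$ is at least $q_j\tau_j$. Under $M_{j,i}$, it is at least $\tau_j$ off $A$, by Lemma 1. The record determines $F\cap A$ and $F\setminus A$, so
$$\mathbb P^\circ(F\cap A)+\mathbb P_{M_{j,i}}(F\setminus A)\ge\mathbb P^\circ(F)-0.1\ge0.7.$$
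One of the two terms exceeds $1/3$. ∎

## C Proofs of the Lower Bounds

Suppose the planner has local exponent $\zeta$ on $M^\circ$, and let $0<\zeta'<\zeta$. Then there is a deterministic $C_0$ such that the event
$$\mathcal G=\big\{|\widehat V_t(x_h)-v_h|\le C_0t^{-\zeta'}\text{ for all }h\text{ and all visits }t\big\}$$
has $\mathbb P^\circ(\mathcal G)\ge0.85$.

**Lemma 3.** *Run a $\kappa$-planner on $M^\circ$ for $n$ simulations. Suppose that $\mathcal G$ holds and that no gate of index above $j$ has opened. Let $N$ and $N'$ be the visit counts of $x_h$ and $x_{h-1}$, where $h\ge2$, and write $\tau=\tau_j$. Then*
$$N'\le(2C_0/\tau)^{1/\zeta'}\qquad\text{or}\qquad N'\le4C_0N^{1-\zeta'}\max\{1/\tau,\,p_N\}.$$

*Proof.* Assume the first inequality fails. Write $v=v_h$ and $p=p_N$.

The node $x_{h-1}$ is entered only from $x_h$. At the $N$-th update of $x_h$, its estimate is therefore $\widehat V_{N'}(x_{h-1})\le v_{h-1}+\tau/2$. Each entry paid a toll of at least $\tau$, so $N'$ of the targets $Y_t$ are at most $v-\tau/2$.

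Definition 1 and induction on $l$ give $\widehat V(z_l)\le v_l$. Hence the other targets are at most $v$. By Jensen's inequality within each action,
$$\Big(\frac{\widehat V_N(x_h)}v\Big)^p\le\frac1N\sum_{t\le N}\Big(\frac{Y_t}v\Big)^p\le1-\frac{N'}N\big(1-e^{-p\tau/(2v)}\big).$$
Now use $1-e^{-y}\ge\frac12\min\{y,1\}$, $(1-y)^{1/p}\le1-y/p$ and $v\ge1$. They give
$$C_0N^{-\zeta'}\ge v-\widehat V_N(x_h)\ge\frac{N'}{4N}\min\{\tau,1/p\},$$
which is the second inequality. ∎

**Proof of Theorem 1.** Choose $\zeta'<\zeta$, $\kappa'>\kappa$ and $b_1<2+d$. Define $b_2,\dots,b_D$ by the recursion in (4), with $\zeta',\kappa'$ in place of $\zeta,\kappa$. Then
$$\max\{b_h(1-\zeta')+1,\ b_h(1-\zeta'+\kappa')\}=b_{h-1}. \tag{5}$$
As $(\zeta',\kappa',b_1)\to(\zeta,\kappa,2+d)$, we have $b_h\to c_h\ge2+d>1/\zeta$. We can therefore fix these parameters so that $b_h>1/\zeta'$ for all $h$, and $b_D>1/\xi$.

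For large $j$, put $\tau=\tau_j$ and $n=\lfloor\tau^{-b_D}\rfloor$. The probability that a gate of index above $j$ opens within $n$ simulations is at most $nDq_{j+1}$. By (2), this tends to zero. So the hypotheses of Lemma 3 hold with probability at least $0.8$.

On that event, let $N_h$ be the visit count of $x_h$. We have $N_D\le\tau^{-b_D}$. If $N_h=O(\tau^{-b_h})$, then Lemma 3, the bound $p_N=O(N^{\kappa'})$ and (5) give
$$N_{h-1}=O\big(\tau^{-1/\zeta'}+\tau^{-b_h(1-\zeta')-1}+\tau^{-b_h(1-\zeta'+\kappa')}\big)=O(\tau^{-b_{h-1}}).$$
The constants are deterministic and independent of $j$. Thus $N_1=O(\tau^{-b_1})$, which is at most $10^{-3}\Delta^{-2-d}$ for large $j$.

Lemma 2(a) now gives an error or loss of at least $q_j\tau_j=n^{-1/b_D-o(1)}$. This exceeds $n^{-\xi}$ for all large $j$. ∎

**Proof of Theorem 2.** If there is no $\eta>0$ with $p_n\ge n^\eta$ infinitely often, then the planner is a $0$-planner and Theorem 1 applies.

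Otherwise, let $m\to\infty$ through values with $p_m\ge m^\eta$. Let $j$ be the least index with $\tau_j\le m^{-2/d}$, and let $n=\lceil\exp(\log^4m)\rceil$. Then $\Delta^{-d}\ge m^{2-o(1)}$. Minimality of $j$ gives $(2j-1)!=O(\log m)$, and hence $(2j+1)!=O(\log^3m)$. It follows that $q_j\tau_j=n^{-o(1)}$.

Suppose that the $t$-th visit to $x_1$, with $m<t\le n$, tries a new action and receives reward $2$. That action alone forces
$$\widehat V_t(x_1)\ge2t^{-1/p_t}\ge2n^{-1/p_m}>7/4$$
for large $m$. Since $v_1=3/2$, this is impossible on $\mathcal G$ once $m$ is large.

Given the past, each new action pays $2$ with probability $1/2$. So the probability that $\mathcal G$ holds and at least five new actions are tried at such visits is at most $2^{-5}$. With probability at least $0.85-2^{-5}>0.8$, the first $n$ simulations therefore try at most $m+4$ actions at $x_1$. Lemma 2(b) applies and gives an error or loss of at least $n^{-o(1)}$. ∎

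**Remark 1 (Running averages).** The pseudocode of Dam (2025) freezes each target $Y_t$ when it is first computed. For fixed $p$, Theorem 1 also holds for this version. Under the hypotheses of Lemma 3, the $i$-th entry into $x_{h-1}$ has target $Y\le v-\tau+C_0i^{-\zeta'}$, so $Y^p\le v^p-\tau+O(i^{-\zeta'})$. All other targets are at most $v$, while $\widehat V_N(x_h)^p\ge v^p-O(N^{-\zeta'})$. Jensen's inequality gives $N'\tau=O(N^{1-\zeta'})$, which replaces Lemma 3.

**Remark 2 (Smooth instances).** For $d\ge1$, the indicators of the gates and peaks may be replaced by rescaled copies of a smooth bump with maximum $1$. Then $M^\circ$ is infinitely differentiable in the action, and the alternatives are uniformly $(1/d)$-Hölder in the usual distance. After enlarging $\nu_d$, the proofs for value estimation are unchanged.

## D Convergence of the Matching Planner

In this section $A\lesssim B$ means $A\le C\log^C(2n/\delta)B$, with $C$ as in Theorem 3.

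Attach an i.i.d. sequence of outcomes to each pair $(s,\bar a_k)$. Let $\mathcal E$ be the event that every mean reward and transition frequency is within $w_k$ of its expectation, for all $s$, $k$ and $T_k\ge1$. By Hoeffding's inequality,
$$\mathbb P(\mathcal E^c)\le DS(S+1)\sum_{k,T\ge1}2\Big(\frac\delta{8DSkT}\Big)^2\le\delta.$$
We work on $\mathcal E$ throughout.

The width $w_k$ decreases with $T_k$. So for a tried action, a true mean reward or transition probability $y$, its empirical value $\widehat y$ and its lower estimate $\underline y$ satisfy
$$y-3w_k\le\underline y\le\max\{0,y-w_k\}\le\min\{y,\widehat y\}. \tag{6}$$
By induction on the height, $0\le L_k(s)\le Q(s,\bar a_k)$ for every $k$.

Fix a node $s$ and write $V=V(s)$. Let $\ell_t=L_{k_t}(s)$ and $U_t=u(k_t)$, both evaluated when the $t$-th action is chosen. Probes come at the end of each epoch and fill at most half of it. Summing over epochs, their fraction $f$ among the first $n$ visits satisfies
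$$f\le\min\{1/2,\ 2n^{-\theta}\}. \tag{7}$$

**Lemma 4.** $\sum_{t\le n}U_t\le(1+\log n)^2+2S\log(1+n)$.

*Proof.* Each pair $(k,T_k)$ is selected at most once, and $k_t\le n$. So the first term of $u$ contributes at most $(1+\log n)^2$.

Fix $s'$. Let $y_t\in[0,1]$ be the value of $\underline P_{k_t}(s')$ at visit $t$, and let $Z_t=y_1+\dots+y_t$. At visit $t$, (6) and monotonicity give
$$N(s')\ge\sum_kT_k\widehat P_k(s')\ge\sum_kT_k\underline P_k(s')\ge Z_{t-1}.$$
The contribution of $s'$ to $U_t$ is therefore at most
$$\frac{y_t}{1+Z_{t-1}}\le2\log\frac{1+Z_t}{1+Z_{t-1}},$$
and this bound telescopes. ∎

**Lemma 5.** *Let $s$ have height $h\ge1$, and let $R_n$ be the sum of $V-\ell_t$ over its ordinary visits $t\le n$. Then $R_n\lesssim n^{1-1/c_h}$, and $V-L(s)\lesssim n^{-1/c_h}$ at all times after the $n$-th visit. For the plain variant, replace $c_h$ by $c_{h+1}$.*

*Proof.* The second claim follows from the first: after visit $n$ we have $L(s)\ge\ell_t$ for all $t\le n$, so $V-L(s)\le2R_n/n$ by (7).

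We prove the first claim by induction on $h$. Let $c=c_1$ if $h=1$. Otherwise let $c=c_{h-1}$, or $c=c_h$ for the plain variant. In all cases $c\ge\max\{2+d,1/\zeta\}$. Every child satisfies
$$V(s')-L(s')\lesssim(1+N(s'))^{-1/c}+n^{-1/c}. \tag{8}$$
This is trivial for unvisited children and at height $0$. Otherwise it is the induction hypothesis at count $\min\{N(s'),n\}$.

**Comparison with a good action.** Let $n^{-1/c}\le\varepsilon\le1$. By (1), some $k\le2(\nu/\varepsilon)^d$ has $Q(s,\bar a_k)\ge V-\varepsilon$. Note that $k=O(n)$. At any visit $t\le n$, (6) and (8) give
$$V-L_k(s)\lesssim\varepsilon+(1+T_k)^{-1/2}+\sum_{s'}\underline P_k(s')(1+N(s'))^{-1/c},$$
where the case $T_k=0$ is trivial.

For $y>0$ and $b\ge1$, we have $y^{-1/b}\le\varepsilon+\varepsilon^{1-b}/y$, as one sees by comparing $y$ with $\varepsilon^{-b}$. Apply this with $b=2$ and $b=c$, and use $k/\varepsilon\le2\nu^d\varepsilon^{1-c}$. We obtain
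$$V-L_k(s)\le\Lambda\big(\varepsilon+\varepsilon^{1-c}u(k)\big),$$
where $H\le\Lambda\lesssim1$ and $\Lambda$ does not depend on $\varepsilon$ or $t$.

Take $\varepsilon=\max\{(\Lambda/B_t)^{1/(c-1)},n^{-1/c}\}$. If $\varepsilon\le1$, then $\bar a_k$ scores at least $V-\Lambda\varepsilon$ in (3). If $\varepsilon>1$, every action does. The chosen action scores at least as much, so
$$V-\ell_t\lesssim B_t^{-1/(c-1)}+n^{-1/c}+B_tU_t. \tag{9}$$

**Ordinary visits.** Since $c\ge1/\zeta$, we have $(1-\zeta)/(c-1)\le1/c\le\zeta$. Summing (9) with $B_t=t^{1-\zeta}$ and using Lemma 4 gives
$$R_n\lesssim n^{1-(1-\zeta)/(c-1)}. \tag{10}$$

**Probes.** Consider an epoch $i$ completed by visit $n$, with $m=m_i\ge1$. One of its blocks has $m^{1-1/c}\le B_t\le2m^{1-1/c}$. Averaging (9) over that block and using Lemma 4 shows that $V-L(s)\lesssim m^{-1/c}$ from then on.

For each visit $t\le n$, apply this to the preceding epoch. It gives $V-L(s)\lesssim t^{-(1-\theta)/c}$ at that visit. For the boundedly many visits whose preceding epoch is absent or has no probes, this bound is trivial. By (3), $\ell_t+B_tU_t\ge L(s)$. Summing over ordinary visits gives
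$$R_n\lesssim n^{1-(1-\theta)/c}+n^{1-\zeta}\lesssim n^{1-(1-\theta)/c}. \tag{11}$$

**Conclusion.** When $\theta=\zeta-\kappa$, the better of (10) and (11) is $n^{1-1/\phi(c)}$. At height $1$ with $\theta=0$, (11) gives $n^{1-1/c_1}$. These are the required bounds for both variants. ∎

**Proof of Theorem 3.** The action maximizing $L_k(s)$ has loss at most $V-L(s)$, so Lemma 5 proves the claim about recommendations. It also proves the claim about estimates at height $1$ for the main planner.

We treat the remaining cases by induction on $h$, with $c$ as in Lemma 5. The target rate is $n^{-1/\phi(c)}$, and $1/\phi(c)\le1/c\le\zeta$. All estimates lie in $[0,H]$.

**Errors of the children.** Consider the $n$-th update of $s$. Let $e(s')$ be the absolute error of the current estimate at $s'$, and let $n(s')$ count the transitions from $s$ to $s'$. If $n(s')\ge1$, then $N(s')\ge n(s')$ and
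$$\log\frac{2N(s')}\delta\le\Big(1+\log\frac{N(s')}{n(s')}\Big)\log\frac{2n}\delta.$$
The induction hypothesis therefore gives $e(s')\lesssim n(s')^{-1/c}$. With $E_k=\sum_{s'}\widehat P_k(s')e(s')$, we get
$$\frac1n\sum_{t\le n}E_{k_t}=\frac1n\sum_{s'}n(s')e(s')\lesssim n^{-1/c}. \tag{12}$$

**Underestimation.** Write $\widehat Q_k=\widehat Q_n(s,\bar a_k)$ and $W=W_{p_n,n}(s)$. By (6) and monotonicity, $\widehat Q_{k_t}\ge\ell_t-E_{k_t}$. Dropping the probes from the power mean and applying Jensen's inequality gives
$$W\ge(1-f)^{1/p_n}\cdot\frac1{(1-f)n}\sum_{t\le n\text{ ordinary}}\widehat Q_{k_t}.$$
By (7) and $p_n\ge n^\kappa$, we have $(1-f)^{1/p_n}\ge1-2f/p_n\ge1-4n^{-\zeta}$. Together with (12) and Lemma 5, this yields
$$V-W\lesssim n^{-\zeta}+R_n/n+n^{-1/c}\lesssim n^{-1/\phi(c)}.$$
Since also $0\le V-L(s)\lesssim n^{-1/\phi(c)}$, the clipped estimate $\min\{W,L(s)\}$ has the claimed error.

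**Overestimation in the plain variant.** On $\mathcal E$,
$$(\widehat Q_k-V)^+\le(1+SH)\min\{1,w_k\}+E_k.$$
Rewards are at least $1$. So (6) and monotonicity give
$$V-\ell_t\ge r(s,\bar a_{k_t})-\underline r_{k_t}\ge\min\{1,w_{k_t}\},$$
where $\underline r$ and $w$ are evaluated at the $n$-th update. Using this at ordinary visits, together with (7) for $\theta=\zeta$ and (12), we get
$$\frac1n\sum_{t\le n}(\widehat Q_{k_t}-V)^+\lesssim R_n/n+f+n^{-1/c}\lesssim n^{-1/\phi(c)}.$$
Finally, convexity of $y\mapsto y^p$ and $V\ge1$ give
$$W-V\le\frac{W^p-V^p}{pV^{p-1}}\le\frac{H^{p-1}}n\sum_{t\le n}(\widehat Q_{k_t}-V)^+\lesssim n^{-1/\phi(c)}.$$
This completes the induction. ∎
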